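# Optimal Learning Rates for Data Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expensive learning algorithms such as support vector machines (SVMs) are often scaled up by cutting the sample into chunks, training on each chunk, and adding the resulting predictors. We determine the limits of this approach for regression with spatially varying smoothness. We allow arbitrary disjoint chunks, arbitrary algorithms on the chunks, and a coordinator that sees the whole sample and broadcasts $B$ bits, such as globally tuned hyper-parameters or a label-dependent partition. For balls of $B^\alpha_{p,\infty}$ with $1\le p<2$ and $\alpha\ge d(1/p-1/2)$, we find the best possible rate as a function of $B$ and the training budget, up to logarithmic factors. If a chunk of size $k$ costs $k^q$, the minimax rate is essentially attainable exactly when the total cost reaches $n^{(2\alpha q+d)/(2\alpha+d)}$ or $B$ reaches $n^{d/(2\alpha+d)}$. The first number is the cost of the localized SVM of Eberts and Steinwart. The second essentially suffices to broadcast the solution itself. Random chunks lose a polynomial factor as soon as their number grows polynomially, even with global tuning. Finally, the trade-off between speed-up and adaptivity known for localized SVMs holds for every method that tunes its chunks separately.

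## 1. Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from an unknown distribution $\mathrm P$ on $X\times Y$, where $X\subset\mathbb R^d$ and $Y\subset\mathbb R$. Least squares regression asks for an estimate $f_D$ of the conditional mean $f^*(x)=\mathbb E(y\mid x)$. Standard SVM solvers need about $n^q$ operations for this task, with $q\in[2,3]$. A common remedy is to split the indices into chunks $S_1,\dots,S_m$, compute a function $g_j$ from the labels in $S_j$, and predict with

$$f_D=g_1+\dots+g_m. \tag{1}$$

This reduces the cost to $\sum_j|S_j|^q$.

Two ways of splitting have been analyzed in detail. Zhang et al. (2015) average kernel ridge estimators over random chunks and obtain minimax rates. Eberts and Steinwart (2015), see also Meister and Steinwart (2016), train a Gaussian SVM on each cell of a partition of $X$, with the aim of following the local smoothness of $f^*$. For smoothness $\alpha$ in the $L_2$ sense they obtain essentially the rate $n^{-2\alpha/(2\alpha+d)}$ with up to $n^{d/(2\alpha+d)}$ cells, that is, at cost

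$$n^{\frac{2\alpha q+d}{2\alpha+d}}. \tag{2}$$

With $n^{1/\beta}$ cells and validation inside each cell, their method adapts to all $1\le\alpha<(\beta-1)d/2$. The spatial approach was developed further by Tandon et al. (2016), Mücke (2019), Carratino et al. (2021), Blaschzyk and Steinwart (2022), and Hamm and Steinwart (2022).

These upper bounds leave three questions open. Can a better way of splitting follow local smoothness at a cost below (2)? Is the weak performance of random chunks in the experiments of Eberts and Steinwart inherent, or could another learner or global tuning repair it? Is the restriction $\alpha<(\beta-1)d/2$ necessary?

Known negative results mostly concern specific algorithms. Shang and Cheng (2017) bound the number of chunks for averaged smoothing splines. Szabó and van Zanten (2019) show that standard local tuning of Gaussian priors fails on random chunks, whereas Szabó et al. (2023) prove that it succeeds on spatial chunks. Xu et al. (2019) propose tuning random chunks globally. Algorithm-independent bounds are known when the messages sent *by* the chunks are short and are processed centrally in an arbitrary way (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020, 2022). They do not apply to (1), where the $g_j$ are unrestricted. Closest to our main theorem is the suboptimality of linear estimators on Besov balls with $p<2$ (Donoho and Johnstone, 1998). It corresponds to chunks of size one without tuning.

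We answer the three questions for all methods of the form (1). For the first two, a coordinator may inspect the entire sample and broadcast $B$ bits before training. The estimator then depends on all labels in a completely nonlinear way, so an expectation bound for each fixed message is of no use. We prove instead that each message succeeds with exponentially small probability. This requires no boundedness or moment assumption on the $g_j$.

Section 2 describes the model. Section 3 presents a structure theorem for sums of local predictors, and Section 4 derives a small ball estimate from it. Section 5 contains the learning rates, with Theorem 6 as the main result. The proofs are collected in Section 6.

## 2. Description of the Data Splitting Approach

Throughout, $X=[0,1]^d$ and $Y=[-1,1]$. We write $\bar v=\max\{-1,\min\{1,v\}\}$ for the clipped value of $v$. The expected excess risk of a learning method is

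$$\mathcal E(f_D,\mathrm P):=\mathbb E\,\|\bar f_D-f^*\|^2_{L_2(\mathrm P_X)}.$$

Clipping cannot increase the risk, so our lower bounds also hold without it. All maps are assumed to be measurable.

**Definition 1.** A *chunk method with $B$ bits* has three stages.

1. A coordinator computes an arbitrary message $\omega=\omega(D)\in\{0,1\}^B$.
2. A partition $S_1,\dots,S_m$ of $\{1,\dots,n\}$ is computed from $\omega$ and $x_1,\dots,x_n$.
3. For each $j$, a function $g_j:X\to\mathbb R$ is computed from $\omega$, from $x_1,\dots,x_n$, and from $(y_i)_{i\in S_j}$. The output is (1).

For $q\in(1,\infty]$, the method has *$q$-size at most $k$* if $(\sum_j|S_j|^q)^{1/q}\le k$ always holds. The set of these methods is denoted by $\mathcal M_q(k,B)$.

For finite $q$, the number $k^q$ is the training budget when a chunk is charged like an SVM. For $q=\infty$, the number $k$ bounds the largest chunk. An independent random seed may be adjoined to the inputs without changing our proofs. It is also enough that the size bound holds with probability $1-1/n$, since the method can switch to singleton chunks and the zero function otherwise.

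**Example 2.** The localized SVM is a chunk method with $B=0$. This remains true with cross-validation in each cell and with cells obtained by clustering the inputs. Averaging over random chunks is another example, and so is every weighted average whose weights depend on $x$ and the inputs. Linear estimators, including global kernel ridge regression, use chunks of size one. Any global choice among $n^{O(1)}$ hyper-parameter values needs $B=O(\log n)$ bits. A label-dependent decision tree with $m$ leaves, as in Chang et al. (2010), needs $B=O(m\log n)$ bits.

The model does not cover overlapping chunks, or nonlinear aggregation other than clipping. Its cost is an accounting rule for the chunks, and it does not bound the running time of general algorithms.

To measure smoothness, let $\alpha>0$, $r=\lfloor\alpha\rfloor+1$, and $1\le p\le\infty$. Put

$$|f|_{B^\alpha_{p,\infty}}:=\sup_{h\ne0}\|h\|_2^{-\alpha}\,\|\Delta_h^rf\|_{L_p(X)},$$

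where the $r$-th difference $\Delta^r_hf(x)$ is set to zero if $x+rh\notin X$. Let $\mathcal P^\alpha_p$ be the set of distributions satisfying the following assumption.

**(P)** The marginal $\mathrm P_X$ is uniform on $X$, and $|f^*|_{B^\alpha_{p,\infty}}\le1$.

For $p<2$, the regression function may be much rougher on a small, unknown part of $X$ than elsewhere. For instance, $\alpha=p=1$ includes the bounded functions of sufficiently small total variation. Our upper bounds use the uniform design, while our lower bounds extend to every larger class of distributions. We write

$$\varepsilon_n:=n^{-\frac{2\alpha}{2\alpha+d}},\qquad m_n:=n\varepsilon_n=n^{\frac d{2\alpha+d}},\qquad k_n:=m_n^{1/q}/\varepsilon_n .$$

Here $k_n$ is the $q$-size of $m_n$ equal chunks, so $k_n^q$ equals (2). A sequence of methods is *essentially optimal* on $\mathcal P^\alpha_p$ if its worst-case risk is $O(\varepsilon_nn^\xi)$ for every $\xi>0$.

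## 3. A Structure Theorem for Sums of Local Predictors

We first consider a sum of independent vectors that hits a small ball with probability at least $e^{-t}$. The next lemma shows that its summands fluctuate little, apart from about $t$ directions and about $t$ large jumps. It is in the spirit of inverse Littlewood–Offord theory (Tao and Vu, 2009), and its constants do not depend on the dimension.

**Lemma 3.** Let $G_0,\dots,G_m$ be independent random vectors in a Hilbert space $H$, each taking finitely many values. Suppose that $\Pr(\|\sum_jG_j-y\|^2\le t)\ge e^{-t}$ for some $y\in H$ and $t\ge1$. Then there are a linear subspace $V$ and vectors $c_j\in H$ such that

$$\dim V\le168\,t,\qquad\sum_j\mathbb E\min\{1,\operatorname{dist}(G_j-c_j,V)^2\}\le252\,t.$$

Now fix the inputs. For $f:X\to[-1,1]$, let $\Pr_f$ and $\mathbb E_f$ refer to independent labels $y_i\in\{-1,1\}$ with means $f(x_i)$. We consider signals that are weak on each ordinary chunk, although they may be strong on the whole sample.

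**(W)** Let $n\ge8$, $t\ge1$, and $R>0$. At most $n$ fixed inputs are split into possibly empty chunks $S_0,\dots,S_m$, where $m\le n$. Every function $f:X\to[-1,1]$ in the set $\mathcal F$ satisfies

$$\sum_{i\in S_j}f(x_i)^2\le\frac1{100\log n}\ \ (j\ge1),\qquad\sum_{i\in S_0}f(x_i)^2\le t,\qquad\sum_if(x_i)^2\le R.$$

**Theorem 4.** There is an absolute constant $C_*\ge1$ with the following property. Assume (W), let $H=L_2(\mu)$ for a finite measure $\mu$ on $X$, and let $g_j:\{-1,1\}^{S_j}\to H$ be arbitrary maps. For every $\delta>0$ and every integer $M\ge1$, there is a random affine subspace $L\subset H$ with $\dim L\le M+C_*t$ such that, for all $f\in\mathcal F$,

$$\Pr\nolimits_f\Big(\Big\|\sum_jg_j-f\Big\|^2\le\delta\Big)\ge e^{-t}\quad\Longrightarrow\quad\Pr\Big(\operatorname{dist}(f,L)^2\le C_*\delta\Big(1+\frac RM\Big)\Big)\ge e^{-C_*t}.$$

The law of $L$ does not depend on $f$. Typically $R\approx n\|f\|^2$ and $\delta\ll\|f\|^2$. If $M$ is a large multiple of $n\delta$, the distance is then a small fraction of $\|f\|$. Moreover, $n\delta$ is the dimension that a projection estimator with risk $\delta$ can afford. On weak signals, arbitrary local learners can therefore do little more than guess a subspace for a linear estimator. Approximation by libraries of subspaces goes back to the nonlinear widths of Temlyakov (1998).

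## 4. Small Ball Estimates for Sparse Bumps

We now apply Theorem 4 to signals that are unlikely to lie near any given subspace. Split $X$ into $K=2^{ld}<n$ dyadic cubes $Q_u$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\psi_u$ be its translated and dilated copy on $Q_u$, and put

$$f_\theta:=a\sum_u\theta_u\psi_u,\qquad\theta\in\{0,1\}^K. \tag{3}$$

For $z\in[1/4,3/4]^d$, let $z_u$ be the corresponding point of $Q_u$, so that $f_\theta(z_u)=a\theta_u$. Let the $\theta_u$ be independent Bernoulli variables with parameter $\rho\le1/2$. Given $\theta$, the labels follow $\Pr_{f_\theta}$.

**(U)** The inputs and the chunks $S_0,\dots,S_m$ are fixed, $n\ge8$, and $0<a^2\le1/(100\log n)$. The set $U$ of cubes and the number $\tau:=\rho|U|$ satisfy:

1. Each cube of $U$ contains at most $1/(a^2\rho)$ inputs.
2. Each cube of $U$ contains at most $\eta/a^2$ inputs of $S_0$.
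3. For $j\ge1$, any union of at most $2\tau$ cubes of $U$ contains at most $1/(100a^2\log n)$ inputs of $S_j$.

**Theorem 5.** There is an absolute constant $\eta>0$ such that, under (U), every sum $g=\sum_jg_j$ of functions $g_j$ computed from the labels in $S_j$ satisfies

$$\Pr\Big(\sum_{u\in U}(\bar g(z_u)-a\theta_u)^2\le\eta\tau a^2\Big)\le3e^{-\eta\tau/2},\qquad z\in[1/4,3/4]^d.$$

The exponent is proportional to the expected number of bumps. A coordinator thus needs about as many bits as there are bumps before it can help.

## 5. Learning Rates for Least Squares Chunk Methods

In this section, the constants $c,C>0$ depend only on $\alpha,p,q,d$. The sample size is assumed to exceed a threshold depending only on these parameters. In Sections 5.1 and 5.2 we assume

$$1\le p<2,\qquad\alpha\ge d\Big(\frac1p-\frac12\Big),\qquad\text{and put}\qquad s:=\frac{p(2\alpha+d)}{(2-p)d}\ \ge2 .$$

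### 5.1 Arbitrary Chunks

The next theorem gives the best rate for every message length and every budget of at least $2n$. Reading each label once already costs $n$.

**Theorem 6.** Let $q\in(1,\infty]$, $k\ge(2n)^{1/q}$, and $B\in\mathbb N_0$. Define

$$\lambda:=\max\Big\{1,\ \min\Big\{\Big(\frac{k_n}k\Big)^{\frac1{s+1-1/q}},\ \Big(\frac{m_n}{B+1}\Big)^{\frac1{s-1}}\Big\}\Big\}.$$

Then

$$\frac{c\,\lambda\varepsilon_n}{\log n}\ \le\ \inf_{f_D\in\mathcal M_q(k,B)}\ \sup_{\mathrm P\in\mathcal P^\alpha_p}\mathcal E(f_D,\mathrm P)\ \le\ C\lambda\varepsilon_n\log^3n .$$

Since $\lambda$ involves a minimum, the two resources do not reinforce each other. An optimal method uses either the budget or the broadcast. The following threshold is immediate.

**Corollary 7.** Let $k=k(n)$ and $B=B(n)$ be as in Theorem 6. An essentially optimal sequence in $\mathcal M_q(k,B)$ exists if and only if

$$\max\{k/k_n,\ (B+1)/m_n\}\ge n^{-o(1)}.$$

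Up to logarithmic factors, $m_n$ bits describe a minimax estimate, so at that threshold the coordinator can solve the problem alone. With polynomially fewer bits, no choice of chunks and learners can improve on the exponent in (2). The proof attains this exponent with a partition of $X$ into about $m_n$ cubes and thresholded piecewise polynomials in each cube. In this sense spatial localization is an optimal way to split the data.

For $q=\infty$, $k=1$, and $B=0$, Theorem 6 gives the rate of linear estimators. It thus connects the linear and the nonlinear minimax rate along both resources.

### 5.2 Random Chunks

Let $\mathcal M^{\rm RC}(m,B)$ consist of the chunk methods with $B$ bits whose partition is chosen independently of the data and has $m$ chunks of size at most $\lceil n/m\rceil$.

**Theorem 8.** For $1\le m\le n$ and $B\in\mathbb N_0$, define

$$\lambda_B:=\max\Big\{1,\ \min\Big\{\Big(\frac m{B+1}\Big)^{\frac1s},\ \Big(\frac{\varepsilon_n^{-1}}{B+1}\Big)^{\frac1{s+1}},\ \Big(\frac{m_n}{B+1}\Big)^{\frac1{s-1}}\Big\}\Big\}.$$

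Then

$$\frac{c\,\lambda_B\varepsilon_n}{\log^2n}\ \le\ \inf_{f_D\in\mathcal M^{\rm RC}(m,B)}\ \sup_{\mathrm P\in\mathcal P^\alpha_p}\mathcal E(f_D,\mathrm P)\ \le\ C\lambda_0\varepsilon_n\log^3n .$$

The bounds agree up to logarithmic factors when $B$ is polylogarithmic, which includes global tuning over polynomial grids. For polynomially large $B$ they can differ, and we do not determine the rate in that case.

Spatial splitting tolerates $m_n$ chunks without loss in the exponent, whereas random splitting does not tolerate $n^\xi$ chunks for any $\xi>0$. Consider $\alpha=p=1$, which after scaling covers the step functions in the experiments of Eberts and Steinwart (2015). With $B=O(\log n)$ and logarithms omitted, the best rates are as follows.

| | number of chunks | spatial chunks | random chunks |
|---|---|---|---|
| $d=1$ | $n^{1/3}$ | $n^{-2/3}$ | $n^{-5/9}$ |
| $d=2$ | $n^{1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ |

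For $d=2$ and general $m$, the best rate for random chunks is $\min\{(n/m)^{-1/2},n^{-1/3}\}$. It is attained by keeping a single chunk or by using a linear estimator.

### 5.3 Data-Dependent Parameter Selection Inside the Chunks

If the smoothness is homogeneous and known, linear estimators are optimal. We now show that unknown smoothness again forces the cost (2) when there is no coordinator. Let $\mathrm P_0$ be the distribution with uniform inputs and independent uniform labels in $\{-1,1\}$. It belongs to every $\mathcal P^\alpha_p$.

**Theorem 9.** Let $\alpha>0$, $q\in(1,\infty]$, $1\le\lambda\le m_n$, and $k\le k_n\lambda^{-2\alpha/d-1/q}/\log n$. Then every $f_D\in\mathcal M_q(k,0)$ satisfies

$$\mathcal E(f_D,\mathrm P_0)\ge c\,\varepsilon_n/\lambda\qquad\text{or}\qquad\sup_{\mathrm P\in\mathcal P^\alpha_\infty}\mathcal E(f_D,\mathrm P)\ge c\,\lambda^{2\alpha/d}\varepsilon_n .$$

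**Corollary 10.** Let $\beta>1$. Consider a sequence of chunk methods with $B=0$ and $q$-size $O(n^{1-(1-1/q)/\beta})$, which is the size of $n^{1/\beta}$ equal chunks. It is essentially optimal on $\mathcal P^\alpha_\infty$ for at most one $\alpha>(\beta-1)d/2$.

Hence no other chunks, local learners, or local selection rules of the same cost can extend the interval of adaptivity of the localized SVM beyond $(\beta-1)d/2$.

## 6. Proofs

Besides the inequalities of Chernoff and Bernstein, we use three classical results.

- *Convex distance inequality* (Talagrand, 1995, Theorem 4.1.1). If $\xi\in[-1,1]^N$ has independent coordinates and $\mathcal C\ne\emptyset$ is closed and convex, then $\Pr(\xi\in\mathcal C)\,\mathbb E\exp(\operatorname{dist}(\xi,\mathcal C)^2/16)\le1$.
- *Self-bounding functions* (Boucheron et al., 2013, Theorem 6.12). Let $\Psi\ge0$ be a function of independent variables, and let $\Psi_j$ not depend on the $j$-th variable. If $0\le\Psi-\Psi_j\le1$ and $\sum_j(\Psi-\Psi_j)\le\Psi$, then $\mathbb Ee^{x\Psi}\le\exp((e^x-1)\mathbb E\Psi)$ for all $x\in\mathbb R$.
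- *Hypercontractivity* (O'Donnell, 2014, Chapter 9). For independent uniform signs $y_i$ and $\ell\ge2$, we have $\|\sum_Ac_A\prod_{i\in A}y_i\|_{L_\ell}^2\le\sum_A(\ell-1)^{|A|}c_A^2$.

### 6.1 Proofs of Section 3

We begin with two auxiliary lemmas.

**Lemma 11.** Let $\xi\in[-1,1]^N$ have independent coordinates of variance at least $v$, and let $A:\mathbb R^N\to H$ be linear with $\|A\|\le1$. For all $y\in H$ and $\delta>0$,

$$\Pr(\|A\xi-y\|^2\le\delta)\le\exp\big(\delta/16-v\|A\|_{\rm HS}^2/32\big).$$

*Proof.* We may assume that $\mathcal C=\{x:\|Ax-y\|^2\le\delta\}$ is non-empty. Then $\|A\xi-y\|^2\le2\operatorname{dist}(\xi,\mathcal C)^2+2\delta$. The left side has mean at least $v\|A\|_{\rm HS}^2$. Now apply the convex distance inequality and Jensen's inequality. ∎

**Lemma 12.** Let $h_i\in[-1,1]$, $\sigma=\sum_ih_i^2$, and $\Lambda=\prod_i(1+h_iy_i)$. If $\sigma\le1$, then $\mathbb E_0(\Lambda-1)^2\le2\sigma$. If $\sigma\le1/(100\log n)$ and $n\ge8$, every function $\varphi$ of the labels with values in $[0,1]$ satisfies

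$$|\mathbb E_0\Lambda\varphi-\mathbb E_0\varphi|\le\tfrac12\mathbb E_0\varphi+n^{-2},\qquad\mathbb E_0(\Lambda-1)^2\varphi\le\tfrac14\mathbb E_0\varphi+n^{-2}.$$

*Proof.* The first claim follows from $\mathbb E_0\Lambda^2=\prod_i(1+h_i^2)\le e^\sigma$. For the others, take $\ell=2+\lceil2\log_2n\rceil$, so that $\ell-1\le4\log n$. Hypercontractivity gives $\|\Lambda-1\|_{L_\ell}^2\le e^{(\ell-1)\sigma}-1\le1/16$. Therefore

$$\mathbb E_0(\Lambda-1)^2\mathbf 1_{\{|\Lambda-1|>1/2\}}\le2^{\ell-2}4^{-\ell}\le n^{-2}/16 .$$

Both claims follow by splitting according to whether $|\Lambda-1|\le1/2$. ∎

The next proof uses a leave-one-out identity for leverage scores, in the manner of Cohen et al. (2015). For vectors $\Delta_j\in H$, write

$$\Gamma=\sum_j\Delta_j\otimes\Delta_j,\qquad\Gamma_j=\Gamma-\Delta_j\otimes\Delta_j,\qquad\Psi(\Gamma)=\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big).$$

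With $\zeta(x)=x/(1+x)$, the Sherman–Morrison formula gives

$$\Psi(\Gamma)=\sum_j\zeta\big(\langle\Delta_j,(I+\Gamma_j)^{-1}\Delta_j\rangle\big),\qquad\Psi(\Gamma)-\Psi(\Gamma_j)=\frac{\langle\Delta_j,(I+\Gamma_j)^{-2}\Delta_j\rangle}{1+\langle\Delta_j,(I+\Gamma_j)^{-1}\Delta_j\rangle}. \tag{4}$$

The difference on the right is non-negative and at most the $j$-th summand on the left. Hence $\Psi$ is self-bounding. Moreover, the map $A\xi:=(I+\Gamma)^{-1/2}\sum_j\xi_j\Delta_j$ satisfies

$$\|A\|\le1,\qquad\|A\|_{\rm HS}^2=\Psi(\Gamma). \tag{5}$$

**Proof of Lemma 3.** Let $(G_j')$ be an independent copy of $(G_j)$, and put $\Delta_j=G_j-G_j'$. For independent uniform signs $\xi_j$, the vectors $(G_j+G_j'+\xi_j\Delta_j)/2$ have the same joint law as the $G_j$. Conditionally on $G$ and $G'$, the event that their sum is within $\sqrt t$ of $y$ implies $\|A\xi-y'\|^2\le4t$ for a fixed $y'$. By Lemma 11, (5), and the self-bounding inequality,

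$$e^{-t}\le\mathbb E\exp\big(t/4-\Psi(\Gamma)/32\big)\le\exp\big(t/4-\mathbb E\Psi(\Gamma)/33\big).$$

Thus $\mathbb E\Psi(\Gamma)\le42t$.

In the $j$-th summand of (4), replacing $\Delta_j$ by an independent copy $\Delta_j'$ preserves the mean. Then replacing $\Gamma_j$ by $\Gamma$ can only decrease it. Consequently, some realization $\Gamma^*$ of $\Gamma$ satisfies

$$\Psi(\Gamma^*)+\sum_j\mathbb E\,\zeta\big(\langle\Delta_j',(I+\Gamma^*)^{-1}\Delta_j'\rangle\big)\le84t .$$

Let $V$ be spanned by the eigenvectors of $\Gamma^*$ with eigenvalue greater than one. Then $\dim V\le2\Psi(\Gamma^*)\le168t$, and $\operatorname{dist}(v,V)^2\le2\langle v,(I+\Gamma^*)^{-1}v\rangle$ for all $v$. Since $\min\{1,2x\}\le3\zeta(x)$, we obtain

$$\sum_j\mathbb E\min\{1,\operatorname{dist}(G_j-G_j',V)^2\}\le252t.$$

Finally, let $c_j$ be a value of $G_j'$ that minimizes the $j$-th conditional expectation. ∎

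In the following proof, $L$ is built from a few randomly marked chunks. Marking by squared norm is the sampling rule of Frieze et al. (2004). Here it has the additional benefit that the marked labels reveal little about $f$.

**Proof of Theorem 4.** All constants in this proof are absolute. Rescale the norm so that $\delta=t$. Call $f\in\mathcal F$ *learned* if it satisfies the premise of the implication. We may assume that some $f_0$ is learned.

*Step 1: A common subspace.* Apply Lemma 3 to the $g_j$ under $\Pr_{f_0}$. Let $v_j$ be the projection of $g_j-c_j$ onto $V^\perp$. Put $\varphi_0=1$ and $\varphi_j=\min\{1,\|v_j\|^2\}$ for $j\ge1$.

The likelihood ratio of the labels in $S_j$ under $\Pr_f$ and $\Pr_0$ is $\Lambda_j^f=\prod_{i\in S_j}(1+f(x_i)y_i)$. Lemma 12 transfers the bound of Lemma 3 from $f_0$ to $0$, and then from $0$ to any $f$. Hence

$$\sum_j\mathbb E_f\varphi_j\le C_1t\qquad\text{for all }f\in\mathcal F\cup\{0\}. \tag{6}$$

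*Step 2: The truncated mean.* Put $w_j=v_j\mathbf 1_{\{\varphi_j<1\}}$ and $b_f=\sum_j\mathbb E_fw_j$. Note that $w_0=0$ and $\|w_j\|^2\le\varphi_j$. On the direct sum of the $L_2(\Pr_0)$ spaces of the chunks $j\ge1$, define

$$W(h_j)_j=\sum_j\mathbb E_0h_jw_j.$$

Then $\|W\|_{\rm HS}^2=\sum_j\mathbb E_0\|w_j\|^2\le C_1t$. Also $b_f-b_0=W(\Lambda_j^f-1)_j$, and the argument has squared norm at most $2R$ by Lemma 12. If $V'$ is spanned by the $M$ leading left singular vectors of $W$, it follows that

$$\operatorname{dist}(b_f-b_0,V')^2\le2C_1tR/M. \tag{7}$$

*Step 3: Marking.* Draw two independent label vectors $y,y'$. Given these, independently mark each $(j,y)$ with probability $\varphi_j(y)$ and each $(j,y')$ with probability $\varphi_j(y')$. Let $Z$ record the marks and the labels of the marked copies. Let $V_Z$ be the span of the marked vectors $v_j(y)$ and $v_j(y')$, and set

$$L(Z):=\sum_jc_j+b_0+V+V'+V_Z .$$

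The map $Z\mapsto L(Z)$ does not depend on $f$. Put $\Delta_j=v_j(y)-v_j(y')$ and $\Delta=\sum_j\Delta_j$. Every non-zero vector $v_j(y')-w_j(y')$ is marked with probability one. Therefore

$$\operatorname{dist}(f,L(Z))\le\Big\|f-\sum_jg_j(y)\Big\|+\Big\|\sum_jw_j(y')-b_f\Big\|+\operatorname{dist}(\Delta,V_Z)+\operatorname{dist}(b_f-b_0,V'). \tag{8}$$

Let $f$ be learned, and draw $y,y'$ from $\Pr_f$. By independence, (6), and Markov's inequality, with probability at least $e^{-t}/2$ the first two terms in (8) are at most $\sqrt t$ and $\sqrt{2C_1t}$.

*Step 4: The fluctuation.* Form $\Gamma$ from the present $\Delta_j$, and put

$$\Phi=\sum_j\big(\varphi_j(y)+\varphi_j(y')\big),\qquad T=\langle\Delta,(I+\Gamma)^{-1}\Delta\rangle.$$

By (6), $\mathbb Ee^\Phi\le e^{4C_1t}$. By (4), $\Psi(\Gamma)\le\sum_j\min\{1,\|\Delta_j\|^2\}\le2\Phi$. The $\Delta_j$ are independent and symmetric, so $T$ has the law of $\|A\xi\|^2$ for independent uniform signs $\xi$. Let $\sigma_i\le1$ be the singular values of $A$, and let $\gamma$ be standard Gaussian on its range. Then

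$$\mathbb E_\xi e^{\|A\xi\|^2/4}=\mathbb E_\gamma\mathbb E_\xi e^{\langle\gamma,A\xi\rangle/\sqrt2}\le\mathbb E_\gamma e^{\|A^*\gamma\|^2/4}=\prod_i(1-\sigma_i^2/2)^{-1/2}\le e^{\Psi(\Gamma)/2}.$$

Thus $\mathbb Ee^{T/4}\le e^{4C_1t}$. For large $C_2$, we conclude that $\max\{T,\Phi\}\le C_2t$ except with probability $e^{-t}/4$.

Now fix $y,y'$. With $v=(I+\Gamma)^{-1}\Delta$ and $a_j=\langle\Delta_j,v\rangle$, we have

$$\Delta=v+\sum_ja_j\Delta_j,\qquad\|v\|^2+\sum_ja_j^2=T.$$

The sum of $a_jv_j(y)/\varphi_j(y)$ over the marked $(j,y)$ lies in $V_Z$ and has mean $\sum_ja_jv_j(y)$. Its variance is at most $\sum_ja_j^2$, because only terms with $0<\varphi_j(y)<1$ are random, and for these $\|v_j(y)\|^2=\varphi_j(y)$. The same holds for $y'$.

Hence the conditional mean of $\operatorname{dist}(\Delta,V_Z)^2$ is at most $2T$. The conditional mean of the number of marks is $\Phi$. With conditional probability at least $1/2$, neither quantity exceeds four times its mean. Together with (7) and (8), this shows that the event

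$$\mathcal A_f:=\big\{\text{at most }4C_2t\text{ marks, and }\operatorname{dist}(f,L(Z))^2\le C_3t(1+R/M)\big\}$$

has probability at least $e^{-t}/8$ under $f$. This event depends only on $Z$.

*Step 5: Change of measure.* The record $Z$ has $2(m+1)$ independent components. For $j\ge1$, the $\chi^2$-divergence of a component under $f$ from the same component under $0$ is

$$\chi_j^2=\mathbb E_0(\Lambda_j^f-1)^2\varphi_j+\frac{\big(\mathbb E_0(\Lambda_j^f-1)\varphi_j\big)^2}{1-\mathbb E_0\varphi_j},$$

where $0/0:=0$. If $\mathbb E_0\varphi_j\le1/2$, the second term is at most the first by the Cauchy–Schwarz inequality. Otherwise, data processing gives $\chi_j^2\le\mathbb E_0(\Lambda_j^f-1)^2\le1/2$. In both cases Lemma 12 yields $\chi_j^2\le\mathbb E_0\varphi_j+2n^{-2}$. For $j=0$, assumption (W) gives $1+\chi_0^2\le e^t$.

By (6), the likelihood ratio of $Z$ thus has second moment $\prod_j(1+\chi_j^2)^2\le e^{C_4t}$ under $0$. By the Cauchy–Schwarz inequality, $\mathcal A_f$ has probability at least $e^{-(2+C_4)t}/64$ under $0$.

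To finish, generate $Z$ under $0$. Take $L=L(Z)$ if there are at most $4C_2t$ marks, and $L=\{0\}$ otherwise. ∎

### 6.2 Proof Related to the Small Ball Estimates of Section 4

**Proof of Theorem 5.** The claim is trivial if $\eta\tau\le2$, so assume $\eta\tau>2$. Condition on all labels outside the cubes of $U$. They are independent of $(\theta_u)_{u\in U}$ and of the remaining labels.

We first treat $g$ without clipping. Take $\mu=a^{-2}\sum_{u\in U}\delta_{z_u}$. This identifies $H$ with $\mathbb R^U$ and $f_\theta$ with $(\theta_u)_{u\in U}$. Let $\mathcal F$ consist of the $f_\theta$ with at most $2\tau$ bumps in $U$. By (U), assumption (W) holds for the inputs in $U$ with $t=2\eta\tau$ and $R=2|U|$. Apply Theorem 4 with $\delta=\eta\tau$ and $M=\lceil|U|/4\rceil$. For small $\eta$ we have $\dim L\le|U|/2$.

For fixed $L$, apply Lemma 11 to the projection orthogonal to $L$, with $v=\rho/2$. This gives

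$$\Pr\big(\operatorname{dist}(f_\theta,L)^2\le9C_*\eta\tau\big)\le\exp(C_*\eta\tau-\tau/128).$$

By Theorem 4 and Fubini's theorem, the learned members of $\mathcal F$ have prior probability at most $\exp(3C_*\eta\tau-\tau/128)$. This is at most $e^{-\eta\tau}$ for small $\eta$. Every other member of $\mathcal F$ is recovered to accuracy $\delta$ with probability at most $e^{-t}$. Finally, $\Pr(f_\theta\notin\mathcal F)\le e^{-\tau/3}$. Hence

$$\Pr\Big(\sum_{u\in U}(g(z_u)-a\theta_u)^2\le\eta\tau a^2\Big)\le3e^{-\eta\tau}. \tag{9}$$

Now suppose the event in the theorem occurs, and let $O=\{u\in U:|g(z_u)|>1\}$. Each $u\in O$ contributes at least $1/4$ to the clipped error, so $|O|\le\eta\tau/(25\log n)$. Replacing $\bar g(z_u)$ by zero on $O$ does not increase the error.

For fixed $O$, setting every $g_j$ to zero at the points $z_u$, $u\in O$, gives another sum to which (9) applies. There are at most $n^{\eta\tau/(25\log n)}=e^{\eta\tau/25}$ possible sets $O$. A union bound completes the proof. ∎

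### 6.3 Proofs Related to the Least Squares Chunk Methods

We first collect four facts used in the lower bounds.

*Smoothness.* Suppose $\theta$ has at most $2\rho K$ ones. Bounding $\Delta_h^rf_\theta$ either by $f_\theta$ or by its derivatives of order $r$ gives $\|\Delta_h^rf_\theta\|_{L_p}\le Ca(2\rho)^{1/p}\min\{1,(\|h\|_2K^{1/d})^r\}$. Therefore

$$|f_\theta|_{B^\alpha_{p,\infty}}\le Ca\,K^{\alpha/d}(2\rho)^{1/p}. \tag{10}$$

*The classical bound.* Take $K\asymp m_n$ and $a^2=c\varepsilon_n$. By (10), all $f_\theta$ satisfy (P). Changing one coordinate of $\theta$ gives a Kullback–Leibler divergence of at most $Cna^2/K\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator has worst-case risk at least $c\varepsilon_n$ on $\mathcal P^\alpha_p$.

*Regular inputs.* Call the inputs *regular* if each cube contains at most $2n/K$ of them. This fails with probability at most $Ke^{-n/(3K)}$. Below, $n/K$ always grows polynomially, so this probability tends to zero.

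*Large chunks.* Consider a partition of $q$-size at most $k$, and suppose that

$$k_0:=\frac1{100a^2\log n}\ \ge\ kK^{-1/q}. \tag{11}$$

Merge all chunks larger than $k_0$ into one chunk $S_0$, whose function is the sum of their functions. For finite $q$ we have $|S_0|\le k_0^{1-q}k^q\le Kk_0$, and for $q=\infty$ the set $S_0$ is empty. Hence

$$U:=\{u:Q_u\text{ contains at most }2k_0\text{ inputs of }S_0\}\quad\text{satisfies}\quad|U|\ge K/2. \tag{12}$$

**Proof of the lower bound in Theorem 6.** The assumption on $k$ gives $k_n/k\le\varepsilon_n^{-(1-1/q)}$, and therefore

$$\lambda^{s+1}\varepsilon_n\le1. \tag{13}$$

Let $C_0$ be a large constant. If $\lambda\le C_0$, the classical bound suffices. Otherwise put $\nu=\lambda/C_0$, and choose

$$\nu m_n\le K<2^d\nu m_n,\qquad\rho=\tfrac12\nu^{-s},\qquad a^2=\frac{c_0\nu^{s+1}\varepsilon_n}{\log n}, \tag{14}$$

with a small $c_0\le1/100$. We have $m_n^{2\alpha/d}\varepsilon_n=1$ and $s(2/p-1)=2\alpha/d+1$. Thus (10) shows that $f_\theta$ satisfies (P) whenever $\theta$ has at most $2\rho K$ ones. The definition of $\lambda$ and $s\ge2$ give

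$$\rho K\ge\tfrac12\nu^{1-s}m_n\ge\tfrac12C_0(B+1),\qquad kK^{-1/q}\le\nu^{-(s+1)}\varepsilon_n^{-1}\le k_0 .$$

Fix regular inputs, a point $z\in[1/4,3/4]^d$, and a message. These determine a partition and its local maps. Define $S_0$ and $U$ by (12). Condition 1 of (U) holds because $2na^2\rho/K\le c_0$. Condition 2 holds for large $n$ because $2k_0a^2=1/(50\log n)$. Condition 3 holds because $|S_j|\le k_0$ for $j\ge1$.

Write $e(z)=\sum_u(\bar f_D(z_u)-a\theta_u)^2$. Theorem 5 and a union bound over all messages give, for regular inputs,

$$\Pr\big(e(z)\le\eta\rho Ka^2/2\ \big|\ x_1,\dots,x_n\big)\le2^B\cdot3e^{-\eta\rho K/4}\le1/8.$$

Let $\mathcal G$ be the event that the inputs are regular and $\theta$ has at most $2\rho K$ ones. It has probability at least $3/4$. Thus

$$\mathbb E\,\mathbf 1_{\mathcal G}\,e(z)\ge\eta\rho Ka^2/4\qquad\text{for all }z\in[1/4,3/4]^d. \tag{15}$$

Moreover, $\|\bar f_D-f_\theta\|_{L_2}^2\ge K^{-1}\int_{[1/4,3/4]^d}e(z)\,dz$. The worst-case risk is therefore at least $2^{-d-2}\eta\rho a^2\ge c\lambda\varepsilon_n/\log n$. ∎

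**Proof of the lower bound in Theorem 8.** Again we may assume $\nu:=\lambda_B/C_0>1$. Choose $K$ and $\rho$ as in (14), and take $a^2=c_0\nu^{s+1}\varepsilon_n/\log^2n$. As before, $\rho K\ge C_0(B+1)/2$.

Add to the definition of regular inputs that each chunk has at most

$$n_1:=\frac{12n}{mK}+5\log n$$

inputs in each cube. By Chernoff's inequality, this fails with probability at most $n^22^{-5\log n}\to0$.

Put $\tau_0=C_0(B+1)/4$. Choose disjoint blocks $U$ of $\lceil\tau_0/\rho\rceil\le K$ cubes each, covering at least half of all cubes. Each block has $\tau_0\le\tau\le2\tau_0$. Take $S_0=\emptyset$. The definition of $\lambda_B$ gives $(B+1)\nu^s\le m$ and $(B+1)\nu^{s+1}\varepsilon_n\le1$. Hence, for small $c_0$,

$$2\tau n_1a^2\le\frac{17c_0C_0}{\log n}\le\frac1{100\log n}.$$

So (U) holds for each block. By Theorem 5 and a union bound over messages, the contribution of a given block to $e(z)$ exceeds $\eta\tau a^2$ with conditional probability at least $7/8$. Summing over the blocks yields (15). The worst-case risk is thus at least $c\rho a^2\ge c\lambda_B\varepsilon_n/\log^2n$. ∎

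The upper bounds combine thresholding (Donoho and Johnstone, 1998) with piecewise polynomial wavelets (Alpert, 1993).

**Proof of the upper bounds in Theorems 6 and 8.** For Theorem 8, write $\lambda=\lambda_0$. In both cases (13) holds. Put $\kappa=1-p/2\le1/2$. The assumption on $\alpha$ means that $s\kappa\ge1$.

Let $V_l$ be the space of piecewise polynomials of degree less than $r$ on the $K_l=2^{ld}$ dyadic cubes of level $l$. The orthogonal complement of $V_l$ in $V_{l+1}$ has an orthonormal basis $(\phi_{l,i})_i$ with at most $CK_l$ elements. Each is supported in one cube of level $l$ and is bounded by $CK_l^{1/2}$.

Whitney's estimate gives $\operatorname{dist}_{L_p}(f^*,V_l)\le CK_l^{-\alpha/d}$, see DeVore and Popov (1988). By Hölder's inequality and $|f^*|\le1$, the coefficients $\beta_{l,i}=\langle f^*,\phi_{l,i}\rangle$ satisfy

$$|\beta_{l,i}|\le K_l^{-1/2},\qquad\sum_i|\beta_{l,i}|^p\le CK_l^{1-s\kappa}. \tag{16}$$

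Choose $l_0$ with $\lambda m_n\le K:=K_{l_0}<2^d\lambda m_n$, and put $h_0^2=\lambda^s/n$. Since $m_n^{s\kappa}=n^{p/2}$, we obtain for $l\ge l_0$ and $h>0$ that

$$\sum_i\min\{\beta_{l,i}^2,h^2\}\le Ch^{2\kappa}(\lambda m_n)^{1-s\kappa}=C(h/h_0)^{2\kappa}\lambda\varepsilon_n. \tag{17}$$

We estimate the projection of $f^*$ onto $V_{l_0}$ by its empirical coefficients in an orthonormal basis. The expected squared error is at most $\dim V_{l_0}/n\le C\lambda\varepsilon_n$. This estimate is a sum of single-sample terms, so it can be distributed over any partition.

For the finer levels we use $n'$ of the samples, where $cn\lambda^{-s}\le n'\le n$. We omit all levels $l\ge l_0$ with $K_l>n'$. By (17) with $h=K_l^{-1/2}$, their squared norms form a geometric series with sum at most $C\lambda\varepsilon_n$.

For the other levels, let $\hat\beta_{l,i}$ be the average of $y\,\phi_{l,i}(x)$ over the selected samples. These will be either a fixed set of indices, or the first $n'/K$ samples in each cube of level $l_0$. In the second case we condition on the assignment of indices to cubes. In both cases $\hat\beta_{l,i}$ is a sum of independent terms bounded by $C/\sqrt{n'}$, with mean $\beta_{l,i}$ and variance at most $1/n'$. By Bernstein's inequality, with probability at least $1-1/n$,

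$$|\hat\beta_{l,i}-\beta_{l,i}|\le h:=\frac{C\log n}{\sqrt{n'}}\qquad\text{whenever }K\le K_l\le n'. \tag{18}$$

Because of clipping, the complementary event contributes at most $4/n$ to the risk.

Suppose we keep exactly the coefficients with $|\hat\beta_{l,i}|>2h$. Under (18), each squared error is at most $\min\{\beta_{l,i}^2,9h^2\}$. There are $O(\log n)$ levels, so (17) bounds the total by $C\lambda\varepsilon_n\log^2n$. It remains to fit the estimator into the model.

*Case 1 of Theorem 6: $\lambda^{s+1-1/q}\ge k_n/k$.* Put

$$k'=\big\lfloor\min\{k(2K)^{-1/q},\,n/(2K)\}\big\rfloor\ge1.$$

The first $k'$ samples in each cube of level $l_0$ form a chunk, and all other samples are singletons. For finite $q$ the cost is at most $Kk'^q+n\le k^q$, and for $q=\infty$ we have $k'\le k$. Every cube has at least $k'$ samples, except with probability at most $Ke^{-n/(8K)}\le1/n$. Moreover, $n'=Kk'\ge cn\lambda^{-s}$. Each coefficient at a level $l\ge l_0$ involves a single cube, so the chunks can carry out the thresholding separately.

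*Case 2 of Theorem 6: $\lambda^{s-1}\ge m_n/(B+1)$.* We may assume $B\le m_n$. Use singleton chunks and $n'=n$. At each level, the coordinator broadcasts the indices of the $b:=\lfloor B/(C\log^2n)\rfloor$ largest values $|\hat\beta_{l,i}|$. This fits into $B$ bits. Instead of thresholding, we keep exactly these coefficients. Given the message, the estimate is a sum of single-sample terms.

The kept coefficients contribute at most $bh^2\le C\varepsilon_n$ per level. By (16), the $p$-th power of the $(b+1)$-th largest $|\beta_{l,i}|$ is at most

$$\frac{C(\lambda m_n)^{1-s\kappa}}{b+1}\le Ch_0^p\log^2n.$$

Under (18), an omitted $|\beta_{l,i}|$ exceeds that order statistic by at most $2h$, so it is at most $Ch_0\log^2n$. Summing (17) over the levels gives $C\lambda\varepsilon_n\log^3n$.

*Theorem 8.* If $\lambda^s=m$, let a largest chunk carry out the thresholding, so that $n'\ge n\lambda^{-s}$. If $\lambda^{s+1}=\varepsilon_n^{-1}$, then $K\ge n\lambda^{-s}$ and all levels $l\ge l_0$ may be omitted. If $\lambda^{s-1}=m_n$, use Case 2 with $B=0$, whose single-sample terms can be distributed over the given chunks. ∎

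The next proof uses the Hammersley–Chapman–Robbins inequality, whose role in bias–variance bounds is developed by Derumigny and Schmidt-Hieber (2023). We apply it chunk by chunk to a characteristic function.

**Proof of Theorem 9.** Choose $m_n/\lambda\le K<2^dm_n/\lambda$ and $a^2=c_0\lambda^{2\alpha/d}\varepsilon_n\le c_0$, with $c_0$ small. By (10), every $f_\theta$ satisfies (P) for $p=\infty$. The assumption on $k$ gives (11). Define $S_0$ and $U$ as in (12). Let $r_\theta(x)$ be the mean squared error of $\bar f_D(x)$ under $f_\theta$, conditionally on the inputs.

Call a pair of inputs and a point $x$ *quiet* if the inputs are regular, $x=z_u$ for some $u\in U$ and $z\in[1/4,3/4]^d$, and $r_0(x)\le c_1K/n$. Here $c_1$ is small enough that $r_0(x)\le a^2/10$. Suppose the first alternative of the theorem fails with a sufficiently small $c$. Then, by Markov's inequality, quiet pairs have measure at least $2^{-d-2}$.

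Fix a quiet pair. Put $F_j=\exp(\mathrm i\pi g_j(x)/a)$ and $F=\prod_jF_j$. Since $1-\cos(\pi v/a)\le5\bar v^2/a^2$, we have $\prod_j|\mathbb E_0F_j|\ge1-5r_0(x)/a^2\ge1/2$. Therefore

$$\sum_j\operatorname{Var}_0F_j=\sum_j\big(1-|\mathbb E_0F_j|^2\big)\le-2\log\prod_j|\mathbb E_0F_j|\le20r_0(x)/a^2 .$$

Lemma 12, applied to $|F_j-\mathbb E_0F_j|^2/4$, gives for every $\theta$

$$\sum_{j\ge1}\operatorname{Var}_\theta F_j\le30r_0(x)/a^2+4/n .$$

Let $\theta_u=0$, and let $\theta'$ differ from $\theta$ only at $u$. By Lemma 12, the $\chi^2$-divergence $\chi_j^2$ of chunk $j$ under $\theta'$ from its law under $\theta$ is at most $2a^2$ times its number of inputs in $Q_u$. Hence $\chi_0^2\le1/(25\log n)$ and $\sum_j\chi_j^2\le4a^2n/K$. Telescoping the product and using the Cauchy–Schwarz inequality twice, we obtain

$$|\mathbb E_{\theta'}F-\mathbb E_\theta F|\le\sum_j\chi_j\sqrt{\operatorname{Var}_\theta F_j}\le\chi_0+(120c_1+16c_0)^{1/2}\le1 .$$

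On the other hand, $|e^{\mathrm i\pi v/a}-(-1)^{\vartheta}|\le\pi|\bar v-a\vartheta|/a$ for all real $v$ and $\vartheta\in\{0,1\}$. Consequently,

$$2\le1+\frac\pi a\Big(\sqrt{r_\theta(x)}+\sqrt{r_{\theta'}(x)}\Big),$$

so $r_\theta(x)+r_{\theta'}(x)\ge a^2/(2\pi^2)$. Averaging over uniform $\theta$ and integrating over the quiet pairs gives a Bayes risk of at least $ca^2$. This is the second alternative. ∎

**Proof of Corollary 10.** Suppose the sequence is essentially optimal for two values $\alpha'>\alpha>(\beta-1)d/2$. Its size is polynomially smaller than the value $k_n$ belonging to $\alpha$. Theorem 9 thus applies with $\lambda=n^\xi$ for all small $\xi>0$. Optimality for $\alpha$ excludes the second alternative. Hence the risk at $\mathrm P_0$ is at least $cn^{-2\alpha/(2\alpha+d)-\xi}$. For small $\xi$, this contradicts optimality for $\alpha'$. ∎
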